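# Pre-Hilbert Spaces in Which Weakening Preserves Duality Only under Quasi-Continuity

Claude

*Autonomous unpublished manuscript*

## §1. Introduction.

A variational problem is usually posed in a function space which is not complete, and its weak solution is obtained as the limit of a minimizing sequence. If the problem has two formulations dual to each other, there are two such limits, and they need not describe the same solution.

Moreau [1] studied this difficulty for a pair $(f,g)$ of mutually polar convex functions on a real pre-Hilbert space $H$. Given $z\in H$, one minimizes $f(x)+\frac12\|z-x\|^2$ and $g(y)+\frac12\|z-y\|^2$. The weak solutions $\hat x$ and $\hat y$ lie in the completion of $H$. We say that the pair *preserves duality* if $\hat x+\hat y=z$ for every $z\in H$. Moreau gave several equivalent forms of this property and verified it for a unilateral problem by a sweeping-out process.

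There is also an elementary sufficient condition, of Slater's type. It is enough that $f$ or $g$ be *quasi-continuous*, that is, bounded above on some ball of a closed affine manifold of finite codimension. In the usual spaces this condition is far from necessary. It fails in Dirichlet's problem, where $f$ and $g$ are the indicators of two subspaces of infinite codimension, and in a Hilbert space no condition is needed at all.

Call $H$ *rigid* if a pair preserves duality only when one of its members is quasi-continuous. Call $H$ *linearly rigid* if this holds for pairs of indicators of vector subspaces. Write $\mathfrak c$ for the cardinal of the continuum and $\mathfrak b$ for the bounding number, so that $\aleph_1\le\mathfrak b\le\mathfrak c$. The *density* of a space is the least cardinal of a dense subset. We prove the following in ZFC.

**(A)** *There exists a rigid pre-Hilbert space of density $\mathfrak c$. In this space, if neither $f$ nor $g$ is quasi-continuous, the data $z$ for which $\hat x+\hat y=z$ all lie in a closed subspace of infinite codimension.*

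**(B)** *The density of every infinite-dimensional rigid space is at least $\mathfrak b$ and at most $\mathfrak c$. Under the continuum hypothesis or Martin's axiom it is therefore exactly $\mathfrak c$.*

**(C)** *An infinite-dimensional linearly rigid space of density $\kappa$ exists if and only if $\aleph_1\le\kappa\le\mathfrak c$.*

Thus any sufficient condition for duality which is valid in all pre-Hilbert spaces implies, in the space of (A), that $f$ or $g$ is quasi-continuous. By (B), such an example cannot be separable.

The closest earlier work concerns subspaces. A closed subspace $F$ is called *splitting* if $F+F^\perp=H$, and *quasi-splitting* if $F+F^\perp$ is dense. The first property is the existence of strong solutions and the second is the preservation of duality. Amemiya and Araki [1] proved that $H$ is complete if every $F=F^{\perp\perp}$ is splitting. Pták and Weber [1] constructed a separable space whose splitting subspaces all have finite dimension or codimension. By (C), their space is not linearly rigid.

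Buhagiar and Chetcuti [1] studied whether $H$ must be complete when all its quasi-splitting subspaces are splitting. They proved this for $H$ of finite codimension in its completion. Buhagiar, Chetcuti and Weber [1] proved it for $H$ having an orthonormal basis, a hypothesis which still appears in Theorem 6 of their paper [2]. The spaces in (A) and (C) show that the answer is negative in general.

Section 2 collects the facts on convex sets which we need. The space is constructed in Section 3, and (A) is proved in Section 4. Section 5 contains the proofs of (B) and (C).

## §2. Weak Solutions and Thin Convex Sets.

### 2.a. Notation.

All spaces are real and $\mathbb N=\{1,2,\dots\}$. The scalar product is written $(\cdot|\cdot)$ and the completion of $H$ is $\hat H$. Topological terms refer to the norm unless another topology is named. The closed unit ball of a subspace $V$ is $B_V$, and $P_V$ is the orthogonal projection on a closed subspace $V$ of $\hat H$. A set is *total* if its linear span is dense.

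Two functions $f,g:H\to\,]-\infty,+\infty]$ are *mutually polar* if

$$g(y)=\sup_{x\in H}\,[(x|y)-f(x)],\qquad f(x)=\sup_{y\in H}\,[(x|y)-g(y)].$$

Extend them to $\hat H$ by $+\infty$, and let $\hat f,\hat g$ be the lower semi-continuous (l.s.c.) hulls of these extensions. We use two results of Moreau [1, paragraphs 4.c–4.e and 5.a].

First, every minimizing sequence in $H$ of $f+\frac12\|z-\cdot\|^2$ converges to the point $\hat x$ which minimizes $\hat f+\frac12\|z-\cdot\|^2$ in $\hat H$. The point $\hat y$ is obtained likewise from $g$. In particular

$$\hat x\in\overline{\operatorname{dom}f},\qquad \hat y\in\overline{\operatorname{dom}g}.\tag{2.1}$$

Secondly, each of the following properties is equivalent to the preservation of duality:

$$\hat f\text{ and }\hat g\text{ are mutually polar in }\hat H;\tag{2.2}$$

$$\hat g\text{ is l.s.c. for the topology }\sigma(\hat H,H).\tag{2.3}$$

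**Example.** Let $f,g$ be the indicators of subspaces $F,G$, each the orthogonal of the other in $H$. Then $\hat x$ and $\hat y$ are the projections of $z$ on the closures of $F$ and $G$ in $\hat H$. Duality is preserved exactly when $F+G$ is dense.

### 2.b. Quasi-continuous functions.

A convex subset of $H$ will be called *thick* if it contains a set $x_0+rB_V$, where $r>0$ and $V$ is a closed subspace of finite codimension in $H$. A convex function $f$ is *quasi-continuous* if one of the sets $\{f\le c\}$ is thick. This is an equivalent form of the definition of Joly and Laurent [1].

**Proposition.** *In any pre-Hilbert space, a mutually polar pair with a quasi-continuous member preserves duality.*

**Proof:** By symmetry we may suppose $f\le c$ on $x_0+rB_V$. Let $P$ be the projection of $\hat H$ on the closure of $V$. Its kernel has finite dimension. Polarity and passage to the l.s.c. hull give

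$$\hat g(y)-(x_0|y)\ge r\|Py\|-c\qquad(y\in\hat H).$$

Hence $P$ is bounded on each of the closed convex sets $C=\{y:\hat g(y)-(x_0|y)\le\rho\}$.

Let a net $(y_j)$ in $C$ converge to $y$ for $\sigma(\hat H,H)$. Along a subnet, $Py_j$ converges weakly in $\hat H$. Then $y_j-Py_j$ converges for the Hausdorff topology $\sigma(\hat H,H)$ and stays in a finite-dimensional subspace, so it converges in norm. The subnet therefore converges weakly to $y$, and $y\in C$. As $x_0\in H$, this proves (2.3). □

A closed subspace is thick exactly when it has finite codimension. Thus $H$ is linearly rigid if and only if the following holds: whenever $F$ and $G$ are the orthogonals of each other and $F+G$ is dense, one of them has finite dimension.

### 2.c. Thin sets.

A subset $C$ of an infinite-dimensional Hilbert space will be called *thin* if there is a weakly null sequence of unit vectors $v_n$ such that

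$$\limsup_{n}\ \sup_{x\in C}\,(x|v_n)\le0.$$

The empty set is thin. The next statement is a version of the description of compactly epi-Lipschitzian convex sets by Borwein, Lucet and Mordukhovich [1]. We give a direct proof.

**Proposition.** *Let $H$ be infinite-dimensional. A closed convex subset $C$ of $H$ which is not thin in $\hat H$ is thick.*

**Proof:** After a translation, $0\in C$. Let $K$ be the closure of $C$ in $\hat H$, and put $s(v)=\sup_{x\in K}(x|v)\ge0$. There are $\delta>0$ and a finite-dimensional subspace $L$ of $\hat H$ such that

$$s(v)+\|P_Lv\|\ge2\delta\|v\|\qquad(v\in\hat H).\tag{2.4}$$

Otherwise we could choose successively unit vectors $v_n$ with $s(v_n)+\|P_{L_n}v_n\|<1/n$, where $L_n$ is spanned by $v_1,\dots,v_{n-1}$. They would tend weakly to zero, and $C$ would be thin.

Let $V$ be the closed linear span of $K$. By (2.4), $P_L$ is injective on the orthogonal of $V$, so $V$ has finite codimension. The compact set $P_V(B_L)$ lies within distance $\delta$ of a finite set $\{p_1,\dots,p_m\}$ in the linear span of $K$. Hence

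$$s(v)+\max_j\,(p_j|v)\ge\delta\|v\|\qquad(v\in V).$$

For some $t>0$ we can write $p_j=t(a_j-b_j)$ with all $a_j,b_j\in K$. Put $b=\sum_j b_j$. Then $p_j+tb\in tmK$ for every $j$, and so

$$(1+tm)\,s(v)\ge(tb|v)+\delta\|v\|\qquad(v\in V).$$

By the Hahn–Banach theorem, $(1+tm)K\supset tb+\delta B_V$. Thus $K$ has nonempty interior in $V$. Since $C=K\cap H$ is dense in $K$, it has nonempty interior in $V\cap H$. □

### 2.d. Flat vectors.

In $\ell^2(\Gamma)$, with $\Gamma$ infinite, we also use the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of finitely supported vectors.

**Proposition.** *Let $C\subset\ell^2(\Gamma)$ be thin and let $\varepsilon,R>0$. There is a finitely supported unit vector $y$ with $\|y\|_\infty\le\varepsilon$ such that $(x|y)\le\varepsilon$ for all $x\in C$ with $\|x\|\le R$.*

**Proof:** Take $(v_n)$ as in the definition of a thin set, and an integer $m\ge\varepsilon^{-2}$. The restriction of $v_n$ to any fixed finite set tends to zero. By approximating suitable $v_n$, we can therefore choose successively unit vectors $w_1,\dots,w_m$ with disjoint finite supports such that $(x|w_j)\le\varepsilon/m$ for $x\in C$, $\|x\|\le R$. Take $y=m^{-1/2}\sum_j w_j$. □

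## §3. Construction of the Space.

### 3.a. Tests.

Let $\Gamma$ have cardinal $\mathfrak c$, and let $X=\ell^2(\Gamma)$, with unit vectors $e_\gamma$. A *test* is a sequence $t=(y_n)$ of finitely supported unit vectors of $X$ with $\|y_n\|_\infty\le2^{-n}$. Put

$$R(t)=\{x\in X:\ (x|y_n)\le2^{-n}\text{ for all but finitely many }n\}.$$

Paragraph 2.d, applied with $\varepsilon=2^{-n}$ and $R=n$, shows that *every thin set is contained in $R(t)$ for some test $t$.*

The *support* of a countable set of tests is the union of the supports of all the vectors involved. It is a countable subset of $\Gamma$.

We shall attach countably many tests to each coordinate $\alpha$. Any element of our space with a nonzero coordinate at $\alpha$ will lie outside all the corresponding sets $R(t)$. The difficulty is to prevent cancellation in linear combinations. For this we use the fact, familiar from Maurey and Rosenthal [1], that vectors of very different flatness are nearly orthogonal. The next paragraph distributes the scales of flatness.

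### 3.b. Systems of intervals.

Let $\mathfrak d$ be the least cardinal of a set of functions $\mathbb N\to\mathbb N$ such that every function is everywhere majorized by one of them (see Blass [1]). This cardinal is uncountable. By its definition, $\mathbb N^{\mathbb N}$ is not the union of fewer than $\mathfrak d$ pointwise bounded sets.

**Proposition.** *For each ordinal $\xi<\mathfrak d$ let $L_\xi:\mathbb N^2\to\mathbb N$ satisfy $L_\xi(k,N)\ge N$. There exist intervals*

$$W_{\xi,k}=[N_{\xi,k},\,L_\xi(k,N_{\xi,k})],\qquad N_{\xi,k}\ge4k,\qquad \max W_{\xi,k}<N_{\xi,k+1},$$

*with the following property. For every finite set $E\subset\mathfrak d$ and every $\xi\in E$, infinitely many $k$ satisfy*

$$W_{\xi,k}\cap W_{\eta,l}=\emptyset\quad\text{for all }\eta\in E\setminus\{\xi\}\text{ and all }l\le2k.\tag{3.1}$$

Such a $k$ will be called *good* for $(E,\xi)$.

**Proof:** We use transfinite induction. Suppose the intervals are chosen for all $\xi<\zeta$, and the property holds for all finite $E\subset\zeta$.

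For each such $E$ and all integers $k\ge1$, $M\ge0$, choose an integer $\Phi_E(k,M)$ so large that:

1. $\Phi_E(k,M)>\max W_{\eta,2k}$ for every $\eta\in E$;
2. for every $\xi\in E$ there is $k'\ge k$, good for $(E,\xi)$, with $W_{\xi,k'}\subset\,]M,\Phi_E(k,M)[$.

To a function $\theta\in\mathbb N^{\mathbb N}$ associate the integers

$$M_0=0,\qquad N_k=M_{k-1}+4k+\theta(k),\qquad M_k=L_\zeta(k,N_k).$$

We claim that $\theta$ can be chosen so that, for every finite $E\subset\zeta$,

$$\theta(k)\ge\Phi_E(k,M_{k-1})\quad\text{for infinitely many }k.\tag{3.2}$$

For fixed $E$, the functions which violate (3.2) form a countable union of sets, each described by prescribing $\theta(1),\dots,\theta(k_0)$ and requiring $\theta(k)<\Phi_E(k,M_{k-1})$ for all $k>k_0$. Now $M_{k-1}$ depends only on $\theta(1),\dots,\theta(k-1)$. By induction on $k$, each of these sets allows only finitely many values of $\theta(k)$, so it is pointwise bounded. As $E$ varies we obtain at most $\max(|\zeta|,\aleph_0)<\mathfrak d$ such sets. They do not cover $\mathbb N^{\mathbb N}$, which proves the claim.

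With this $\theta$, put $W_{\zeta,k}=[N_k,M_k]$. Let $k$ satisfy the inequality in (3.2). By condition 1, $k$ is good for $(E\cup\{\zeta\},\zeta)$. For $\xi\in E$, the interval $W_{\xi,k'}$ of condition 2 lies in $]M_{k-1},N_k[$ and so meets no $W_{\zeta,l}$. Hence $k'$ is good for $(E\cup\{\zeta\},\xi)$, and $k'\ge k$. This establishes the property for the finite sets whose greatest element is $\zeta$. □

### 3.c. Vectors without cancellation.

**Proposition.** *Let $(\mathcal S_i)_{i\in J}$ be a family of nonempty countable sets of tests, with $|J|\le\mathfrak c$. There are vectors $u_i\in X$, with $\|u_i\|\le1$ and $u_i$ supported in the support of $\mathcal S_i$, having the following property. If*

$$x=w+\sum_{i\in J_0}\lambda_iu_i,$$

*where $w$ is finitely supported and $J_0\subset J$ is finite, then $x\notin R(t)$ whenever $j\in J_0$, $\lambda_j\ne0$ and $t\in\mathcal S_j$.*

**Proof:** Enumerate the tests of $\mathcal S_i$, with repetitions if necessary, as $(y^i_{p,n})_{n}$, $p\in\mathbb N$. Take a family $(d_\xi)_{\xi<\mathfrak d}$ such that every function in $\mathbb N^{\mathbb N}$ is majorized by some $d_\xi$. We may suppose $d_\xi(n)\ge n$. For each $i$ choose $\xi(i)$ such that

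$$\|y^i_{p,n}\|_1\le2^{\,d_{\xi(i)}(n)}\qquad(p\le n).$$

Choose also pairwise distinct sequences $a_i\in\{0,1\}^{\mathbb N}$, and write $a_i|k$ for the first $k$ terms of $a_i$.

Put $D_\xi(n)=[n,2d_\xi(n)]$. If $p\le n$, $p'\le n'$, and the intervals $D_{\xi(i)}(n)$ and $D_{\xi(i')}(n')$ are disjoint, then

$$\big|(y^i_{p,n}\,|\,y^{i'}_{p',n'})\big|\le2^{-\max(n,n')/2}.\tag{3.3}$$

Indeed, if $n>n'$, then $n>2d_{\xi(i')}(n')$, and the left member is at most $\|y^i_{p,n}\|_\infty\|y^{i'}_{p',n'}\|_1\le2^{-n}2^{n/2}$.

Let $\Lambda_k=\{0,1\}^k\times\{1,\dots,k\}\times\{+,-\}$. Choose $L_\xi(k,N)$ so large that $[N,L_\xi(k,N)]$ contains $|\Lambda_k|$ disjoint intervals of the form $D_\xi(n)$, and apply paragraph 3.b. For each $\xi$ and $k$, choose integers $n(\xi,k;\tau)$, $\tau\in\Lambda_k$, such that the intervals $D_\xi(n(\xi,k;\tau))$ are disjoint and contained in $W_{\xi,k}$.

For $p\le k$ define

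$$v^{\pm}_{i,k,p}=y^i_{p,n},\qquad\text{where } n=n\big(\xi(i),k;(a_i|k,p,\pm)\big).$$

Here $n\ge4k\ge p$. We call $k$ the *level* and $D_{\xi(i)}(n)$ the *interval* of this term. Finally put

$$u_i=\sum_{k\ge1}\frac{2^{-k}}{2k}\sum_{p=1}^k\big(v^+_{i,k,p}-v^-_{i,k,p}\big).\tag{3.4}$$

The absolute values of the coefficients at level $k$ add up to $2^{-k}$. So $\|u_i\|\le1$, and the condition on the support holds.

Now let $x$ and $j$ be as in the statement, and let $t=(y^j_{p,n})_n$. Put $E=\{\xi(i):i\in J_0\}$. Take $k\ge p$ good for $(E,\xi(j))$ and so large that the words $a_i|k$, $i\in J_0$, are distinct. Let $v$ be the term $v^\pm_{j,k,p}$ whose sign is that of $\lambda_j$. Thus $v=y^j_{p,n}$ for some $n\ge4k$.

Consider any other term, of level $l\le2k$, in the expansion (3.4) of some $u_i$ with $i\in J_0$. Its interval is disjoint from that of $v$:

- if $\xi(i)\ne\xi(j)$, by (3.1);
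- if $\xi(i)=\xi(j)$ and $l\ne k$, because $W_{\xi(j),l}$ and $W_{\xi(j),k}$ are disjoint;
- if $\xi(i)=\xi(j)$ and $l=k$, because the two terms correspond to different elements of $\Lambda_k$.

By (3.3), its scalar product with $v$ is at most $4^{-k}$ in absolute value. In each $u_i$, the terms of level greater than $2k$ have a sum of norm at most $4^{-k}$. Therefore

$$(x|v)\ \ge\ |\lambda_j|\,\frac{2^{-k}}{2k}\;-\;2^{-4k}\|w\|_1\;-\;2\cdot4^{-k}\sum_{i\in J_0}|\lambda_i|.$$

For large $k$ the right member exceeds $2^{-4k}$, hence $2^{-n}$. There are infinitely many good $k$, so $(x|y^j_{p,n})>2^{-n}$ for infinitely many $n$. □

### 3.d. The space $H_0$.

**Proposition.** *There is a dense subspace $H_0$ of $X$ with the following property. For every sequence $(C_p)$ of thin subsets of $X$, there are $\mathfrak c$ indices $\alpha$ such that $e_\alpha$ is orthogonal to $H_0\cap\bigcup_pC_p$.*

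**Proof:** Since $\mathfrak c^{\aleph_0}=\mathfrak c$, the nonempty countable sets of tests can be listed as $(\mathcal T_\alpha)_{\alpha\in\Gamma}$, each occurring $\mathfrak c$ times. For $\gamma\in\Gamma$, a countable iteration gives a countable set $I_\gamma\ni\gamma$ which contains the support of $\mathcal T_\alpha$ whenever it contains $\alpha$.

Apply paragraph 3.c with

$$J=\Gamma\times\mathbb N,\qquad\mathcal S_{\gamma,m}=\bigcup_{\alpha\in I_\gamma}\mathcal T_\alpha.$$

Let $H_0$ be the linear span of the vectors

$$h_{\gamma,m}=e_\gamma+\frac1m\,u_{\gamma,m}.$$

It is dense, because $h_{\gamma,m}\to e_\gamma$ as $m\to\infty$. Moreover $h_{\gamma,m}$ is supported in $I_\gamma$.

Let $x\in H_0$ and $(x|e_\alpha)\ne0$. In a representation of $x$, some $h_{\gamma,m}$ with $\alpha\in I_\gamma$ has a nonzero coefficient. Then $\mathcal T_\alpha\subset\mathcal S_{\gamma,m}$, so $x\notin R(t)$ for all $t\in\mathcal T_\alpha$. In other words,

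$$e_\alpha\text{ is orthogonal to }H_0\cap R(t)\quad\text{for every }t\in\mathcal T_\alpha.$$

Given the sets $C_p$, choose tests $t_p$ with $C_p\subset R(t_p)$. Each of the $\mathfrak c$ indices $\alpha$ with $\mathcal T_\alpha=\{t_p:p\in\mathbb N\}$ has the required property. □

## §4. Dual Problems in $H_0$.

### 4.a. Necessary and sufficient conditions.

The following proposition contains statement (A).

**Proposition.** *For a pair $(f,g)$ of mutually polar functions on $H_0$, these assertions are equivalent:*

(i) *$f$ or $g$ is quasi-continuous.*

(ii) *The pair preserves duality.*

(iii) *The set of $z\in H_0$ for which $\hat x+\hat y=z$ is total.*

(iv) *The set $\operatorname{dom}f\cup\operatorname{dom}g$ is total.*

*If they fail, there is an orthonormal family of $\mathfrak c$ vectors of $X$ orthogonal to both weak solutions $\hat x,\hat y$ for all $z\in H_0$.*

**Proof:** Paragraph 2.b shows that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (iv) by (2.1).

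Suppose (i) fails. The sets $\{f\le p\}$ and $\{g\le p\}$, $p\in\mathbb N$, are closed and convex in $H_0$, and none is thick. By paragraph 2.c they are thin. By paragraph 3.d, there are $\mathfrak c$ vectors $e_\alpha$ orthogonal to their union, which is $\operatorname{dom}f\cup\operatorname{dom}g$. Hence (iv) fails, and the last assertion follows from (2.1). □

**Remark.** Pairs for which these assertions fail do exist. Take an orthonormal sequence in $H_0$, let $G$ be the orthogonal of its even terms, and let $F=G^\perp$. Both subspaces have infinite codimension.

### 4.b. Cones and subspaces.

**Special Case 1.** Let $A$ and $B$ be mutually polar cones in $H_0$. Moreau [1, paragraph 5.a] showed that their indicators preserve duality exactly when the ratio

$$\rho(z)=\frac{\operatorname{dist}(z,A)^2+\operatorname{dist}(z,B)^2}{\|z\|^2}$$

equals $1$ for all $z\ne0$. Trivially $\rho\le2$.

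*If one of the cones is thick, then $\rho=1$ identically. Otherwise $\sup\rho=2$.* Indeed, in the second case some $e_\alpha$ is orthogonal to $A\cup B$, so it lies at distance $1$ from each cone. It suffices to let $z\in H_0$ tend to $e_\alpha$.

**Special Case 2.** Let $H$ be $H_0$, or any other infinite-dimensional linearly rigid space, and let $F$ be a quasi-splitting subspace. The closures of $F$ and $F^\perp$ are orthogonal complements in $\hat H$, so $F=F^{\perp\perp}$. Hence $F$ or $F^\perp$ has finite dimension. The sum $F+F^\perp$ is then closed and dense, so it equals $H$.

On the other hand, an infinite-dimensional Hilbert space is not linearly rigid. Thus *$H$ is incomplete, although every quasi-splitting subspace of $H$ is splitting.*

## §5. The Density of Rigid Spaces.

### 5.a. A lower bound.

Recall that $\mathfrak b$ is the least cardinal of a set of functions $\mathbb N\to\mathbb N$ which are not all eventually majorized by one function. Martin's axiom and the continuum hypothesis each imply $\mathfrak b=\mathfrak c$ (see Blass [1]). The use of $\mathfrak b$ below follows an idea of Saxon and Sánchez Ruiz; see Ferrando, Kąkol, López-Pellicer and Śliwa [1, Corollary 11].

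**Proposition.** *An infinite-dimensional pre-Hilbert space $H$ of density less than $\mathfrak b$ is not rigid.*

**Proof:** Choose an orthonormal sequence $(e_n)$ in $H$ whose closed span $Y$ has infinite codimension in $\hat H$. Let $D\subset H$ be dense, with $|D|<\mathfrak b$. There is a strictly increasing function $r:\mathbb N\to\mathbb N$ such that, for each $d\in D$,

$$\sum_{n\ge r(k)}(d|e_n)^2\le2^{-k}\quad\text{for all large }k.$$

Put $w_n=1+|\{k:r(k)\le n\}|$. This sequence is nondecreasing and tends to infinity, and $\sum_n w_n(d|e_n)^2<\infty$ for all $d\in D$.

The functions

$$\varphi(x)=\frac12\sum_n w_n(x|e_n)^2,\qquad
\psi(y)=\begin{cases}\frac12\sum_n w_n^{-1}(y|e_n)^2&\text{if }y\in Y,\\ +\infty&\text{otherwise,}\end{cases}$$

are mutually polar in $\hat H$. Let $f,g$ be their restrictions to $H$, and let $P_N$ be the projection on the span of $e_1,\dots,e_N$.

If $y\in Y$, then $P_Ny\in H$, $P_Ny\to y$ and $g(P_Ny)\le\psi(y)$. Hence $\hat g=\psi$.

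If $\varphi(x)<\infty$ and $\varepsilon>0$, choose $d\in D$ with $\|d-x\|<\varepsilon$, and put $x'=P_Nx+d-P_Nd\in H$. Then $\|x'-x\|<\varepsilon$, and $f(x')\le\varphi(x)+\varepsilon$ for large $N$. Hence $\hat f=\varphi$.

Passing to the l.s.c. hull does not change the polar function. So $f$ and $g$ are mutually polar, and they preserve duality by (2.2).

The function $g$ is not quasi-continuous, since $\operatorname{dom}g\subset Y$. If $f$ were quasi-continuous, the l.s.c. quadratic function $\varphi$ would be bounded on the unit ball of a closed subspace of finite codimension in $\hat H$. For every $N$, such a subspace contains a unit vector in the span of $\{e_n:n\ge N\}$, where $\varphi\ge w_N/2$. This is a contradiction. □

### 5.b. An upper bound.

The proof below combines averaging with a standard closing-off argument of the $\Delta$-system type.

**Proposition.** *A pre-Hilbert space $H$ of density greater than $\mathfrak c$ is not linearly rigid.*

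**Proof:** Write $\hat H=\ell^2(\Omega)$, with $|\Omega|>\mathfrak c$. For each $\omega\in\Omega$ fix a sequence in $H$ converging to $e_\omega$.

Let $I\subset\Omega$ be countable, $r\in\ell^2(I)$ and $m\in\mathbb N$. Consider the elements $h\in H$ with $h|_I=r$, $\|h\|\le m$ and $\operatorname{supp}h\not\subset I$. Among them fix a maximal family $\mathcal H(I,r,m)$ for which the sets $\operatorname{supp}h\setminus I$ are pairwise disjoint.

There is a set $\Delta\subset\Omega$ of cardinal $\mathfrak c$ such that:

1. for $\omega\in\Delta$, the terms of the sequence fixed for $\omega$ are supported in $\Delta$;
2. if $I\subset\Delta$ and $|\mathcal H(I,r,m)|\le\mathfrak c$, all members of $\mathcal H(I,r,m)$ are supported in $\Delta$.

To obtain it, start from any set of cardinal $\mathfrak c$ and adjoin the required supports $\omega_1$ times. Each step keeps the cardinal $\mathfrak c$, because $\mathfrak c^{\aleph_0}=\mathfrak c$. Every countable subset of the union is contained in one of the stages.

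Put $F=H\cap\ell^2(\Delta)$ and $G=H\cap\ell^2(\Omega\setminus\Delta)$. By condition 1, $F$ is dense in $\ell^2(\Delta)$. We show that $G$ is dense in $\ell^2(\Omega\setminus\Delta)$.

Let $h\in H$, $I=\Delta\cap\operatorname{supp}h$, $r=h|_I$ and $m\ge\|h\|$. It suffices to approximate $h-r$ by elements of $G$, and we may suppose $h\ne r$. If $\mathcal H(I,r,m)$ had at most $\mathfrak c$ members, they would be supported in $\Delta$. Then $h$ could be added to the family, contrary to maximality. So the family has more than $\mathfrak c$ members. By disjointness, at most $\mathfrak c$ of them have a support meeting $\Delta\setminus I$. Choose distinct $h_1,\dots,h_n$ among the others. Then

$$h'=h-\frac1n\sum_{j=1}^nh_j\in G,\qquad
\|h'-(h-r)\|=\Big\|\frac1n\sum_{j=1}^n(h_j-r)\Big\|\le\frac m{\sqrt n},$$

since the vectors $h_j-r$ have disjoint supports and norms at most $m$.

Thus $F$ and $G$ are the orthogonals of each other, both have infinite dimension, and $F+G$ is dense. □

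Paragraphs 5.a and 5.b prove (B). We do not know which densities less than $\mathfrak c$ are possible for rigid spaces when $\mathfrak b<\mathfrak c$.

### 5.c. The case of subspaces.

An infinite-dimensional separable pre-Hilbert space is not linearly rigid: it has an orthonormal basis, and one takes the closed spans of the even and of the odd terms. In view of paragraph 5.b, the next proposition completes the proof of (C).

The vectors used below have the form employed by Dixmier [1] for spaces without an orthonormal basis. The idea of using algebraically independent scalar products to obtain small orthogonals comes from the work of Gross and Ogg [1] on quadratic forms.

**Proposition.** *If $\aleph_1\le\kappa\le\mathfrak c$, there is a pre-Hilbert space $H$ of density $\kappa$ in which the orthogonal of every infinite-dimensional subspace has at most countable algebraic dimension. This space is linearly rigid.*

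**Proof:** We use a theorem of Mycielski [1]: if $Z$ is a nonempty complete separable metric space without isolated points, and countably many nowhere dense sets $E_j\subset Z^{n_j}$ are given, then $Z$ has a subset of cardinal $\mathfrak c$ in which no $n_j$-tuple of distinct elements belongs to $E_j$, for any $j$.

Take $Z=\ell^2(\mathbb N)$. If $P$ is a nonzero polynomial with rational coefficients, the function

$$(t_1,\dots,t_n)\mapsto P\big((t_i|t_j)_{i<j}\big)$$

is a continuous polynomial on $Z^n$. It is not identically zero, since the off-diagonal entries of a Gram matrix can be prescribed arbitrarily. Its zero set is therefore nowhere dense. Hence there is $T\subset Z$, of cardinal $\kappa$, such that the numbers $(s|t)$, indexed by the two-element subsets of $T$, are algebraically independent over $\mathbb Q$.

Let $H$ be the span of the vectors $h_t=(t,e_t)$, $t\in T$, in $Z\oplus\ell^2(T)$. Their mutual distances are at least $\sqrt2$, so $H$ has density $\kappa$. Also $(h_s|h_t)=(s|t)$ for $s\ne t$.

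Let a subspace $F$ contain a linearly independent sequence $x_n=\sum_{s\in S}a_{ns}h_s$, where $S$ is countable and each sum is finite. Complete the family of numbers $(s|t)$ to a transcendence basis $\mathcal B$ of $\mathbb R$ over $\mathbb Q$. The numbers $a_{ns}$ and $\|h_s\|^2$, $s\in S$, are algebraic over a countable part of $\mathcal B$. Choose a countable set $S'$, with $S\subset S'\subset T$, such that this part is disjoint from

$$\mathcal B'=\{(s|t):s\in S,\ t\in T\setminus S'\}.$$

Let $K$ be the field of real numbers algebraic over $\mathbb Q(\mathcal B\setminus\mathcal B')$. The elements of $\mathcal B'$ are algebraically independent over $K$.

Consider the sequences $c_t=\big((x_n|h_t)\big)_n$. For $t\in S'$, all terms of $c_t$ lie in $K$. For $t\notin S'$ we have $c_t(n)=\sum_sa_{ns}(s|t)$. As $t\notin S'$ and $n$ vary, these are linearly independent linear forms over $K$ in the elements of $\mathcal B'$. So these numbers $c_t(n)$ are algebraically independent over $K$.

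Let $y=\sum_t b_th_t$ be orthogonal to $F$, so that $\sum_t b_tc_t=0$. Suppose $b_t\ne0$ for some $t\notin S'$, and list all such indices as $t_1,\dots,t_q$. From the other sequences $c_t$ in the sum, extract a basis $c^1,\dots,c^r$ of their span. Then $c^1,\dots,c^r,c_{t_1},\dots,c_{t_q}$ are linearly dependent.

Choose $r$ coordinates on which $c^1,\dots,c^r$ have nonzero determinant, and $q$ further coordinates. The resulting determinant of order $r+q$ is a polynomial over $K$ in the numbers $c_{t_j}(n)$. This polynomial is not zero: substitute zeros on the first $r$ coordinates and an identity matrix on the last $q$. By algebraic independence the determinant is not zero, a contradiction. Hence $F^\perp$ lies in the span of $\{h_t:t\in S'\}$.

Finally, if $F$ and $G$ are orthogonal and both have infinite dimension, each has countable dimension. Then $F+G$ is separable and cannot be dense. So $H$ is linearly rigid. □

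## References

AMEMIYA, I. and ARAKI, H.
[1] A remark on Piron's paper, Publ. Res. Inst. Math. Sci. Ser. A 2 (1966), 423–427.

BLASS, A.
[1] Combinatorial cardinal characteristics of the continuum, in: Handbook of Set Theory, Springer, 2010, 395–489.

BORWEIN, J. M., LUCET, Y. and MORDUKHOVICH, B.
[1] Compactly epi-Lipschitzian convex sets and functions in normed spaces, J. Convex Anal. 7 (2000), 375–393.

BUHAGIAR, D. and CHETCUTI, E.
[1] Quasi-splitting subspaces in a pre-Hilbert space, Math. Nachr. 280 (2007), 479–484.

BUHAGIAR, D., CHETCUTI, E. and WEBER, H.
[1] Orthonormal bases and quasi-splitting subspaces in pre-Hilbert spaces, J. Math. Anal. Appl. 345 (2008), 725–730.
[2] Order topology on orthocomplemented posets of linear subspaces of a pre-Hilbert space, arXiv:1812.04029.

DIXMIER, J.
[1] Sur les bases orthonormales dans les espaces préhilbertiens, Acta Sci. Math. (Szeged) 15 (1953), 29–30.

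FERRANDO, J. C., KĄKOL, J., LÓPEZ-PELLICER, M. and ŚLIWA, W.
[1] On the separable quotient problem for Banach spaces, arXiv:1709.09646.

GROSS, H. and OGG, E.
[1] Quadratic spaces with few isometries, Comment. Math. Helv. 48 (1973), 511–519.

JOLY, J. L. and LAURENT, P. J.
[1] Stability and duality in convex minimization problems, Rev. Française Informat. Recherche Opérationnelle 5 (1971), R-2, 3–42.

MAUREY, B. and ROSENTHAL, H. P.
[1] Normalized weakly null sequence with no unconditional subsequence, Studia Math. 61 (1977), 77–98.

MOREAU, J. J.
[1] Weak and strong solutions of dual problems, in: Contributions to Nonlinear Functional Analysis (E. H. Zarantonello, ed.), Academic Press, 1971, 181–214.

MYCIELSKI, J.
[1] Independent sets in topological algebras, Fund. Math. 55 (1964), 139–147.

PTÁK, P. and WEBER, H.
[1] Lattice properties of subspace families in an inner product space, Proc. Amer. Math. Soc. 129 (2001), 2111–2117.
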